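# On the price of an unmeasured nonlinearity in data-driven absolute stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time system formed by an unknown linear part and a quadratically constrained nonlinearity acting through known channels. If the output of the nonlinearity is sampled, noiseless data are as good as a model for quadratic stabilization. We determine what is lost when it is not sampled, allowing adaptive experiments with state resets. The loss is measured by the factor by which the plant's quadratic stabilizability margin must be known to exceed the bound on the nonlinearity. For designs that return a gain and a quadratic Lyapunov function, this factor is exactly $\sqrt5$ for a scalar nonlinearity, and we compute it whenever the argument or the value of the nonlinearity is scalar. Its supremum over all dimensions is $3$. The supremum remains $3$ if no Lyapunov function is required and any linear time-invariant dynamic state feedback is allowed.

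## I. Introduction

A sufficiently rich trajectory can replace the model of a linear system [2], and state feedback can be computed from it by solving linear matrix inequalities (LMIs) [3]. Luppi, De Persis and Tesi [1] extended this approach to Lur'e systems. Under a rank condition on the data, their LMI is feasible exactly when its model-based counterpart is. Their experiment, however, records the output of the nonlinearity along with the input and the state. The same signal is used in the informativity conditions of [4], [5] and in the analysis conditions of [6]. It is often internal to the plant, so one would like to know how much of [1] survives without it.

The usual way to handle an unmeasured term is to regard it as a disturbance and to stabilize every model that fits the data [7], [8], [9]. These methods test a given data set, and less is known about the limits shared by all experiments. Peregudin and Dinh [10] found the exact tolerable noise levels for first-order linear plants with energy-bounded disturbances and predetermined inputs, again retaining every consistent model. Chen, Ghai, Hazan and Megretski [11] gave online controllers that tolerate gain-bounded model errors in fully actuated plants. To our knowledge, the least possible loss caused by removing the samples of the nonlinearity from [1] has not been determined.

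In this paper we measure that loss through the margin of the plant. This is the factor by which the constraint on the nonlinearity can be widened before the model-based quadratic design becomes infeasible. With samples of the nonlinearity, any margin above $1$ suffices. Without them, a standard set-membership argument shows that a margin known to be above $3$ suffices. Designs that retain every consistent model cannot do better, even for a scalar nonlinearity (Example 2).

**Contribution.** Let the nonlinearity map $\mathbb R^p$ to $\mathbb R^q$. We assume noiseless data, known channels and a resettable state.

1. If the design must return a gain and a quadratic Lyapunov function and $\min\{p,q\}=1$, the critical margin is exactly
$$\kappa_p:=\sqrt{(1+J_p)^2+J_p^2},\qquad J_p:=\sqrt{2p/(p+1)}.\tag{1}$$
For $p=1$ it equals $\sqrt5$, and the experiment needs only as many samples as there are states and inputs.
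2. For the same designs and general dimensions, the critical margin lies between $\sqrt{9-8/\min\{p,q\}}$ and $3$.
3. No dimension-free constant below $3$ is possible, even for linear time-invariant (LTI) dynamic controllers with no Lyapunov requirement.

Our design discards models whose margin is too small. This is related to the use of stabilizability as prior knowledge in [12]. The improvement on $3$ comes from averaging the LMI solutions of the remaining models.

**Structure.** Section II states the problem. Section III gives the design and the lower bounds for quadratic Lyapunov functions. Section IV treats dynamic controllers, and Section V concludes.

## II. Framework and problem formulation

We consider
$$x^+=Ax+Bu+Lv,\qquad z=Hx,\qquad v=f(t,z),\tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $z\in\mathbb R^p$ and $v\in\mathbb R^q$. The plant $(A,B)$ and the function $f$ are unknown. The matrices $L$ and $H$ are known, with full column rank and full row rank respectively. We call $f$ *admissible* if
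$$\|f(t,z)\|\le\|z\|\quad\text{for all }t,z.\tag{3}$$
Norms are Euclidean or spectral, $\|x\|_P^2=x^\top Px$, and $e_i$ denotes a standard basis vector.

The constraint $z^\top\hat Qz+2z^\top\hat Sv+v^\top\hat Rv\ge0$ with $\hat R\prec0$, used in [1], is equivalent to
$$\|(-\hat R)^{1/2}(v+\hat R^{-1}\hat S^\top z)\|^2\le z^\top(\hat Q-\hat S\hat R^{-1}\hat S^\top)z .$$
It therefore reduces to (3) after a known linear term is absorbed into $A$ and $L,H$ are redefined. In particular, finite sectors are covered.

A controller is *absolutely stabilizing* if the closed loop is globally uniformly asymptotically stable for every admissible $f$.

**Definition 1.** A pair $(K,P)$ with $P\succ0$ is a *certificate of radius $\rho>0$* for $(A,B)$ if
$$\|(A+BK)x+Lv\|_P<\|x\|_P\quad\text{whenever }x\ne0,\ \|v\|\le\rho\|Hx\|.$$
The *margin* $\mu(A,B)$ is the supremum of the radii of all certificates, or $0$ if there is none. ∎

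A certificate of radius $1$ proves that $u=Kx$ is absolutely stabilizing. The triangle inequality gives the following shift property.

**(S)** If $\|\Delta\|<\rho$, a certificate of radius $\rho$ for $(A,B)$ is a certificate of radius $\rho-\|\Delta\|$ for $(A+L\Delta H,B)$.

By the S-procedure, as in [1, Theorem 1] and up to a scaling of the variables, a certificate of radius $\rho$ exists if and only if
$$\begin{bmatrix}X-\rho^2LL^\top&0&AX+BY\\ \star&I&HX\\ \star&\star&X\end{bmatrix}\succ0\tag{4}$$
for some $X=X^\top$ and $Y$. One can then take $K=YX^{-1}$ and $P=X^{-1}$.

We also need a version of (4) without $Y$. The elimination lemma [14] states that $\Psi+UYV+(UYV)^\top\succ0$ has a solution $Y$ if and only if the symmetric matrix $\Psi$ is positive definite on $\ker U^\top$ and on $\ker V$. Applying it and taking a Schur complement, we find that (4) is feasible if and only if some $X\succ\rho^2LL^\top$ satisfies
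$$\|A^\top\xi+H^\top\eta\|_X^2-\|\xi\|_X^2+\rho^2\|L^\top\xi\|^2-\|\eta\|^2<0\tag{5}$$
for all $(\xi,\eta)\ne0$ with $B^\top\xi=0$.

### A. Problem formulation

**Assumption 1.** At each time $t$ the designer selects a pair $(x,u)$, possibly depending on earlier observations, and observes the exact value of $x^+$ in (2). The signal $v$ is not observed. ∎

**Assumption 2.** The plant satisfies $\mu(A,B)>\kappa$ for a known number $\kappa$. ∎

A *procedure* is a deterministic rule that collects finitely many samples under Assumption 1 and returns a pair $(K,P)$. It *succeeds at level $\kappa$* if this pair is a certificate of radius $1$ for the true plant whenever Assumption 2 holds and $f$ is admissible.

**Definition 2.** The *price* $\kappa^\star(p,q)$ is the infimum of the numbers $\kappa$ with the following property. For all $n,m$, all $H$ with at most $p$ rows and all $L$ with at most $q$ columns, some procedure succeeds at level $\kappa$. ∎

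If $v$ were observed, the design in [1] would succeed at level $1$. Ordinary trajectories are a special case of Assumption 1, so our lower bounds apply to them. Our upper bounds use the freedom to reset the state.

## III. Learning control without samples of the nonlinearity

Data do not reveal how a linear term $L\Delta Hx$ is split between $Ax$ and $Lf$. The design must therefore handle a family of plants $(A_0+L\Delta H,B)$. By (S), a shift of size $R$ costs at most $R$ in radius. The next lemma shows that moving to an *average* of good plants has a cost of second order in $R$.

**Lemma 1.** *Let $(X_i,Y_i)$, $i=1,\dots,k$, solve (4) with radius $\rho$ for $(A_0+L\Delta_iH,B)$. Let $(\bar X,\bar Y,\bar\Delta)=\sum_i\tau_i(X_i,Y_i,\Delta_i)$ be a convex combination, and suppose that $\|\Delta_i-\bar\Delta\|\le R<\rho$ for all $i$. Then $(\bar X,\bar Y)$ solves (4) with radius $\sqrt{\rho^2-R^2}$ for $(A_0+L\bar\Delta H,B)$.*

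*Proof.* Put $A=A_0+L\Delta H$ in (4). Subtract $L\Delta$ times the second block row from the first, and perform the transposed operation on the columns. This gives the equivalent inequality
$$\begin{bmatrix}X-L(\rho^2I-\Delta\Delta^\top)L^\top&-L\Delta&A_0X+BY\\ \star&I&HX\\ \star&\star&X\end{bmatrix}\succ0,\tag{6}$$
which is affine in $(X,Y,\Delta,\Delta\Delta^\top)$. Average the $k$ instances of (6) and use
$$\sum_i\tau_i\Delta_i\Delta_i^\top=\bar\Delta\bar\Delta^\top+\sum_i\tau_i(\Delta_i-\bar\Delta)(\Delta_i-\bar\Delta)^\top\preceq\bar\Delta\bar\Delta^\top+R^2I .$$
The result is (6) for $(\bar X,\bar Y,\bar\Delta)$, with $\rho^2-R^2$ in place of $\rho^2$. ∎

**Theorem 1** *(Stabilization from input-state data). Under Assumptions 1 and 2, some procedure succeeds at level $\kappa$ in each of the following cases:*

1. *$\min\{p,q\}=1$ and $\kappa>\kappa_p$;*
2. *$p,q$ are arbitrary and $\kappa>3$.*

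*If $p=1$, the procedure uses $n+m$ samples.*

*Proof.* We first describe the experiment. Given $\varepsilon\in(0,1)$, choose a finite set $\mathcal Z\supseteq\{e_1,\dots,e_p\}$ of unit vectors such that every unit vector is within $\varepsilon$ of $\mathcal Z\cup(-\mathcal Z)$. For $p=1$ take $\mathcal Z=\{1\}$. With $H^\dagger$ a right inverse of $H$, sample the pairs

- $(0,e_i)$ for $i=1,\dots,m$;
- $(x,0)$ for $x$ in a basis of $\ker H$;
- $(H^\dagger z,0)$ for $z\in\mathcal Z$.

Since $f(t,0)=0$, the first two groups give $B$ and the restriction of $A$ to $\ker H$. Let $A_0$ be the matrix that reproduces the observations on $\ker H$ and on $H^\dagger e_1,\dots,H^\dagger e_p$. Then $A=A_0+L\Delta_\star H$ for some unknown $\Delta_\star$.

The observation at $H^\dagger z$ equals $A_0H^\dagger z+Lg_z$, where $g_z=\Delta_\star z+f(t,z)$. It determines $g_z$ because $L$ is injective. Hence $\Delta_\star$ belongs to both of the known sets
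$$\mathcal C=\{\Delta:\|g_z-\Delta z\|\le1\ \ \forall z\in\mathcal Z\},\qquad \mathcal C_\kappa=\{\Delta\in\mathcal C:\mu(A_0+L\Delta H,B)>\kappa\}.$$
Any $\Delta,\Delta'\in\mathcal C$ satisfy $\|\Delta-\Delta'\|\le2+\varepsilon\|\Delta-\Delta'\|$. Thus $\mathcal C$ has diameter at most $2/(1-\varepsilon)$.

1\) Define $R>J_p$ by $(1+R)^2+R^2=\kappa^2$, and choose $\varepsilon$ with $J_p/(1-\varepsilon)<R$. Here $\Delta$ is a row or a column, so its norm is Euclidean.

If $p=1$, then $\mathcal C$ is the unit ball and $J_1=1$. If $q=1$, we use Jung's theorem [15]: a subset of $\mathbb R^p$ of diameter $D$ lies in a ball of radius $J_pD/2$. In both cases $\mathcal C_\kappa$ lies in a ball of radius less than $R$.

The center of the smallest ball containing a compact set belongs to the convex hull of that set. Apply this to the closure of $\mathcal C_\kappa$ and approximate. We obtain a finite convex combination $\bar\Delta$ of points $\Delta_i\in\mathcal C_\kappa$ such that
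$$\|\Delta-\bar\Delta\|\le R\quad\text{for all }\Delta\in\mathcal C_\kappa .$$
Solve (4) with radius $\kappa$ at each $\Delta_i$ and average the solutions. Lemma 1 gives a certificate of radius $\sqrt{\kappa^2-R^2}=1+R$ at $\bar\Delta$. By (S), it is a certificate of radius $1$ at $\Delta_\star$.

2\) Choose $\varepsilon$ with $1+2/(1-\varepsilon)\le\kappa$. Return a certificate of radius $\kappa$ for any element of $\mathcal C_\kappa$, and apply (S). ∎

Part 2 is the familiar argument for interpolatory estimates in set-membership identification [13]. Exploration along a net of directions also appears in [11]. For $p>1$ the net can be exponentially large in $p$, and we make no claim of computational efficiency.

**Remark 1** *(The scalar design).* For $p=q=1$ and $\kappa>\sqrt5$, finitely many LMIs suffice. Take $h>0$ with $(\kappa-h)^2\ge(2+h)^2+1$, and a grid in $\mathcal C=[-1,1]$ that comes within $h$ of every point. Solve (4) with radius $\kappa-h$ at each grid point. Then average the solutions at the smallest and the largest feasible points.

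By (S), the grid point nearest to $\Delta_\star$ is feasible, so the midpoint of the two extreme points is within $1+h$ of $\Delta_\star$. By Lemma 1, the average has radius $2+h$ at that midpoint. It therefore has radius $1$ for the true plant. ∎

### A. Optimality of the constants

Suppose that a function $g$ satisfies
$$\|g(z)-\Delta_iz\|\le\|z\|\quad\text{for all }z\text{ and }i.\tag{7}$$
Then the plants $(A_0+L\Delta_iH,B)$, with the admissible nonlinearities $f_i(z)=g(z)-\Delta_iz$, respond identically to every experiment. We look for such families with large margins and no common certificate. They will consist of plants of the form
$$\Sigma(G):\qquad \bar x^+=\Omega\bar x+Gz+Ev,\qquad z^+=u,$$
with state $(\bar x,z)$. For these plants, adding $L\Delta H$ to $A$ replaces $G$ by $G+E\Delta$.

**Lemma 2.** *Let $\Omega\in\mathbb R^{k\times k}$ be orthogonal with simple eigenvalues.*

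1. *If $\rho\|E^\top\phi\|<\|G^\top\phi\|$ for every complex eigenvector $\phi$ of $\Omega$, then $\Sigma(G)$ has a certificate of radius $\rho$.*
2. *If $\xi_1,\dots,\xi_k$ is an orthonormal basis of $\mathbb R^k$ and $\|G_i^\top\xi_i\|\le\|E^\top\xi_i\|$ for all $i$, then the plants $\Sigma(G_i)$ have no common certificate of radius $1$.*

*Proof.* 1) Put $Q=\rho^2EE^\top-GG^\top$, and let $\phi_1,\dots,\phi_k$ be an orthonormal eigenbasis of $\Omega$. Since the eigenvalues are simple,
$$Q_\ell:=\frac1\ell\sum_{j=0}^{\ell-1}\Omega^jQ\Omega^{-j}\ \longrightarrow\ \sum_i(\phi_i^*Q\phi_i)\,\phi_i\phi_i^*\prec0 .$$
Fix $\ell$ with $Q_\ell\prec0$. By telescoping, $Q_\ell-Q=\Omega W\Omega^\top-W$ for some real symmetric $W$. Set
$$X=\begin{bmatrix}W+\alpha I&-\Omega^\top G\\ \star&\tfrac12I\end{bmatrix}.$$
For large $\alpha$ we have $X\succ\rho^2LL^\top$. The condition $B^\top\xi=0$ means $\xi=(\bar\xi,0)$. With $\zeta=G^\top\bar\xi+\eta$, we have $A^\top\xi+H^\top\eta=(\Omega^\top\bar\xi,\zeta)$, and the left side of (5) equals $\bar\xi^\top Q_\ell\bar\xi-\frac12\|\zeta\|^2$. This is negative unless $(\xi,\eta)=0$.

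2\) Choose $F_i$ with $\|F_i\|\le1$ and $(G_i+EF_i)^\top\xi_i=0$. Suppose that $(K,P)$ is a common certificate. Let $M_i$ be the closed-loop matrix of $\Sigma(G_i)$ under $u=Kx$ and $v=F_iz$. Then $M_i^\top PM_i\prec P$, or equivalently $M_iXM_i^\top\prec X$ with $X=P^{-1}$.

Since $M_i^\top(\xi_i,0)=(\Omega^\top\xi_i,0)$, the leading block $X_{11}$ of $X$ satisfies
$$\xi_i^\top\Omega X_{11}\Omega^\top\xi_i<\xi_i^\top X_{11}\xi_i .$$
Summing over $i$ gives $\operatorname{tr}X_{11}<\operatorname{tr}X_{11}$, a contradiction. ∎

**Theorem 2** *(The price of a certificate). Let $k=\min\{p,q\}$.*

1. *If $k=1$, then $\kappa^\star(p,q)=\kappa_p$. In particular, $\kappa^\star(1,q)=\sqrt5$.*
2. *In general, $\sqrt{9-8/k}\le\kappa^\star(p,q)\le3$.*

*Proof.* The upper bounds follow from Theorem 1. For each lower bound we give plants that satisfy (7), have margin at least the stated value, and have no common certificate of radius $1$. A procedure returns the same pair for all of them, so it cannot succeed at any smaller level.

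1\) By monotonicity we may take $q=1$. Write $J=J_p$, let $\mathbf 1\in\mathbb R^p$ be the vector of ones, and set
$$\Theta=\frac{\pi}{p+1}\operatorname{diag}(1,\dots,p),\quad \Omega=\begin{bmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{bmatrix},\quad E=\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\quad G=\begin{bmatrix}0\\-(1+J)I\end{bmatrix}.$$
Let $a_1,\dots,a_{p+1}\in\mathbb R^p$ be unit vectors with $a_i^\top a_j=-1/p$ for $i\ne j$. Put $\Delta_i=Ja_i^\top$ and $G_i=G+E\Delta_i$. Since $J\|a_i-a_j\|=2$ for $i\neq j$, condition (7) holds with
$$g(z)=\tfrac12\big(\max_i\Delta_iz+\min_i\Delta_iz\big).$$

The eigenvalues of $\Omega$ are simple, with eigenvectors $\phi=(e_l,\pm\mathrm ie_l)$. These satisfy
$$E^\top\phi=1,\qquad \|G_i^\top\phi\|=\|Ja_i\mp\mathrm i(1+J)e_l\|=\kappa_p .$$
By Lemma 2(1), each $\Sigma(G_i)$ has margin at least $\kappa_p$.

The vectors
$$\xi_i=(p+1)^{-1/2}\big(p^{-1/2}\mathbf 1,\ p^{1/2}a_i\big),\qquad i=1,\dots,p+1,$$
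are orthonormal, and $G_i^\top\xi_i=-(E^\top\xi_i)a_i$. Complete them to an orthonormal basis of $\mathbb R^{2p}$ with vectors $(y,0)$, where $y\perp\mathbf 1$. These additional vectors are annihilated by $E^\top$ and $G_1^\top$. Lemma 2(2) now excludes a common certificate.

2\) Let $\Omega$ be the cyclic shift on $\mathbb R^k$, and take $E=I$, $G=-2I$ and $\Delta_i=2e_ie_i^\top-I$. Then (7) holds with $g=0$, and $G_i=2e_ie_i^\top-3I$. All entries of a unit eigenvector $\phi$ have modulus $k^{-1/2}$, so $\|G_i^\top\phi\|^2=9-8/k$. Also $\|G_i^\top e_i\|=1$. Both parts of Lemma 2 apply. ∎

**Example 1.** For a scalar nonlinearity, the proof uses the two plants
$$x_1^+=-x_2\pm x_3+v,\qquad x_2^+=x_1-2x_3,\qquad x_3^+=u,\qquad z=x_3 .$$
Each has a certificate for every sector $[-\rho,\rho]$ with $\rho<\sqrt5$. With $f(z)=\mp z$ they generate the same data, and no pair $(K,P)$ certifies both for the sector $[-1,1]$. If $v$ is observed, four samples solve the problem by [1]. ∎

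### B. Discussion

*1) Designs that retain all consistent models.* The step from $\mathcal C$ to $\mathcal C_\kappa$ is essential, as the next example shows.

**Example 2.** Consider $x_1^+=x_1+ax_2+v$, $x_2^+=u$, $z=x_2$. Its margin is $|a|$: Lemma 2(1) gives the lower bound, and $v=-az$ keeps $x_1$ constant.

Let $a=3$ and $f(z)=-z$. Every data set is then also consistent with $a=1$ and $f(z)=z$, and that plant cannot be absolutely stabilized. So any design that covers all consistent plants fails here, although the true margin is $3$. The procedure of Remark 1 with $\kappa=2.3$ succeeds. The example also shows that Assumption 2 cannot in general be verified from the data. ∎

*2) Continuous-time systems.* Theorem 1 also holds when $\dot x$ replaces $x^+$ and certificates require a negative Lyapunov derivative. Condition (4) becomes
$$X\succ0,\qquad\begin{bmatrix}-(AX+BY)-(AX+BY)^\top-\rho^2LL^\top&-XH^\top\\ \star&I\end{bmatrix}\succ0 .$$
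The congruence in Lemma 1 replaces $A$ by $A_0$, adds $L\Delta\Delta^\top L^\top$ to the leading block and subtracts $L\Delta$ from the off-diagonal block. The rest of the argument is unchanged. Our lower bounds are stated only in discrete time.

## IV. Relaxing the requirements on the controller

Theorem 2 leaves open whether the loss is caused by the common quadratic Lyapunov function or by the use of a static gain. We now allow any finite-dimensional LTI controller
$$\chi^+=A_c\chi+B_cx,\qquad u=C_c\chi+D_cx,\tag{8}$$
and require only internal stability for constant linear $f$. The dimension-free constant does not improve.

**Theorem 3** *(Lower bound for dynamic controllers). For every $\kappa<3$ there exist dimensions, matrices $B,L,H$ and a family of matrices $A_\Pi$ with the following properties.*

1. *There are admissible linear time-invariant functions $f_\Pi$ with which all plants $(A_\Pi,B)$ respond identically to every experiment.*
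2. *$\mu(A_\Pi,B)>\kappa$ for every $\Pi$.*
3. *For every controller (8), there are $\Pi$ and a real matrix $F$ with $\|F\|\le1$ such that the closed loop of $(A_\Pi,B)$ with $f(z)=Fz$ is not asymptotically stable.*

Together with Theorem 1(2), this shows that $3$ is the exact dimension-free threshold for learning an absolutely stabilizing LTI controller.

In the construction, feedback can almost cancel any known shift of rank two. A controller that tolerates all these shifts at once must instead satisfy a positive-real condition in all directions but one. We prove this second fact first. Its proof uses the rank-two perturbations from the theory of the real stability radius [17] and a slit-domain argument as in gain-margin problems [18].

**Lemma 3.** *Let $T(\lambda)$ be a square matrix function, analytic for $|\lambda|<1$, with $T(0)=0$. Suppose that $I-(\Pi+C)T(\lambda)$ is invertible whenever $|\lambda|<1$, $\Pi$ is a real orthogonal projector of rank at most two, and $C=\Pi C\Pi$ is real with $\|C\|\le1$. Put $\Phi=2T-I$ and $c_r=(1+r)^2/(1-r)^2$. Then, for each $\lambda$ with $|\lambda|=r<1$, there is a unit vector $\phi$ such that*
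$$\tfrac12\big(\Phi(\lambda)+\Phi(\lambda)^*\big)\preceq2c_r\,\phi\phi^* .$$

*Proof.* We first show that
$$\operatorname{Re}(h^*\Phi h)<|h^\top\Phi h|\quad\text{for all complex }h\ne0\text{ and }|\lambda|<1.\tag{9}$$
Suppose that (9) fails at some $h$ and $\lambda$. Let $\Pi$ project onto the span of $\operatorname{Re}h$ and $\operatorname{Im}h$, and put $\zeta=\Pi Th$. For every $\alpha\in\mathbb C$,
$$\begin{aligned}\|\operatorname{Re}(\alpha\zeta)\|^2-\|\operatorname{Re}(\alpha(h-\zeta))\|^2&=\operatorname{Re}(\alpha h)^\top\operatorname{Re}(\alpha\Phi h)\\&=\tfrac12|\alpha|^2\operatorname{Re}(h^*\Phi h)+\tfrac12\operatorname{Re}(\alpha^2h^\top\Phi h)\ge0 .\end{aligned}$$
Hence $\operatorname{Re}(\alpha\zeta)\mapsto\operatorname{Re}(\alpha(h-\zeta))$ is a well-defined real linear contraction from a subspace of $\operatorname{im}\Pi$ into $\operatorname{im}\Pi$. Extend it by zero on the orthogonal complement of its domain. This gives $C=\Pi C\Pi$ with $\|C\|\le1$ and $C\zeta=h-\zeta$. But then $(\Pi+C)Th=h$, contrary to the hypothesis.

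Now let $a$ be a real unit vector. By (9), the analytic function $-a^\top\Phi(\lambda)a$ avoids $(-\infty,0]$, and it equals $1$ at the origin. Its principal square root has positive real part. By the Schwarz lemma, that root has modulus at most $(1+r)/(1-r)$ on $|\lambda|=r$. Thus $|a^\top\Phi a|\le c_r\|a\|^2$ there, for every real $a$.

For $h=h_1+\mathrm ih_2$ with $h_1,h_2$ real,
$$h^\top\Phi h=h_1^\top\Phi h_1-h_2^\top\Phi h_2+\tfrac{\mathrm i}2\big[(h_1+h_2)^\top\Phi(h_1+h_2)-(h_1-h_2)^\top\Phi(h_1-h_2)\big].$$
Therefore $|h^\top\Phi h|\le2c_r\|h\|^2$. By (9), all eigenvalues of the Hermitian part of $\Phi$ are below $2c_r$.

Finally, every two-dimensional complex subspace contains some $h\ne0$ with $h^\top\Phi h=0$. By (9) again, at most one of these eigenvalues is nonnegative. Take $\phi$ to be an eigenvector for the largest one. ∎

*Proof of Theorem 3.* Choose $\rho$ and $\gamma$ with $\max\{\kappa,2\}<\rho<\gamma<3$, and set
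$$\nu=\frac{3-\gamma}{\gamma-1}\in(0,1),\qquad\delta=\frac{\sqrt\nu}{2},\qquad b=\frac1{\delta(\gamma-1)}.$$
Two integers $N$ and $d$ will be fixed later, in this order. Define
$$c=\Big(\sum_{j=1}^N\frac1j\Big)^{-1},\qquad w_j=\sqrt{c/j}\quad(1\le j\le N),\qquad w_{N+1}=0 .$$
Then $\sum_jw_j^2=1$, and $c\to0$ as $N\to\infty$.

The state is $(s_1,\dots,s_N,y_0,\dots,y_N)$. The vectors $u,v,z$ have blocks indexed by $0,\dots,N$, and every block lies in $\mathbb R^d$. Define $(A_\circ,B,L,H)$ by
$$\begin{aligned}s_j^+&=v_{j-1}/\gamma+u_j,&&1\le j\le N,\\ y_0^+&=u_0,\\ y_j^+&=y_{j-1}+b\,(w_jv_j-\gamma w_{j+1}s_{j+1}^+),&&1\le j\le N,\\ z&=(y_N,s_1,\dots,s_N).\end{aligned}\tag{10}$$
Here $s_{j+1}^+$ stands for the expression in the first line, and its term is absent for $j=N$. The matrices $L$ and $H$ have full rank. For each orthogonal projector $\Pi$ on $\mathbb R^{(N+1)d}$ of rank at most two, put
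$$A_\Pi=A_\circ+2L\Pi H .$$

1\) The function $f_\Pi(z)=(I-2\Pi)z$ is admissible. With it, every plant obeys $x^+=(A_\circ+LH)x+Bu$.

2\) Apply to $(A_\Pi,B)$ the preliminary feedback $u_j=-(2\Pi z)_{j-1}/\gamma$ for $1\le j\le N$, keeping $u_0$ as the only input. The system becomes
$$s^+=Dv/\gamma,\qquad y^+=Sy+Gz+Ev+(u_0,0,\dots,0),\tag{11}$$
where $Dv=(v_0,\dots,v_{N-1})$, $Sy=(0,y_0,\dots,y_{N-1})$ and
$$G=2b\,\big(\operatorname{diag}(0,w_1,\dots,w_N)\otimes I_d\big)\Pi,\qquad E=b\operatorname{diag}(0,w_1-w_2,\dots,w_N-w_{N+1})\otimes I_d .$$
It suffices to find a certificate of radius $\rho$ for (11). Put
$$M=GG^\top+EE^\top+\frac cNI,\qquad Z=\sum_{k=1}^N(S^\top)^kMS^k .$$

We bound the three contributions to $Z$. Let $G_j$ and $\Pi_j$ denote block rows, and let $\|\cdot\|_F$ be the Frobenius norm. The contribution of $GG^\top$ has trace
$$\sum_{j=1}^Nj\,\|G_j\|_F^2=4b^2c\sum_{j=1}^N\|\Pi_j\|_F^2\le4b^2c\operatorname{tr}\Pi\le8b^2c .$$
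The weighted sum on the left is the classical expression for the squared Hilbert–Schmidt norm of a Hankel operator [16], and it motivates the choice of $w_j$. The contribution of $EE^\top$ is diagonal, with entries at most $b^2\sum_j(w_j-w_{j+1})^2\le b^2w_1^2=b^2c$. The last contribution has norm at most $c$. Hence
$$\|Z\|\le(9b^2+1)c,\qquad\|L\|\le\gamma^{-1}+\|E\|\le\gamma^{-1}+b\sqrt c .\tag{12}$$

Fix $\alpha\in(\rho^2/\gamma^2,1)$. Choose $\theta>0$ so large that the quadratic forms
$$\alpha(t_1+t_2)^2-t_1^2-\theta t_2^2,\qquad\rho^2(t_1/\gamma+t_2)^2-\alpha t_1^2-\theta t_2^2\tag{13}$$
are negative definite. This choice does not depend on $N$, $d$ or $\Pi$. Now fix $N$ so large that
$$\alpha-\theta(9b^2+1)c>\rho^2(\gamma^{-1}+b\sqrt c)^2 .$$
By (12), $X=\operatorname{diag}(\alpha I,\alpha I-\theta Z)$ satisfies $X\succ\rho^2LL^\top$ for all $d$ and $\Pi$.

It remains to verify (5) for (11). The relevant vectors are $\xi=(\psi,\sigma)$ with $\sigma_0=0$. With $\zeta=\eta+G^\top\sigma$,
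$$A^\top\xi+H^\top\eta=(0,S^\top\sigma)+H^\top\zeta .$$
The two terms are orthogonal, and $\|S^\top\sigma\|=\|\sigma\|$. The $y$-part of $H^\top\zeta$ lies in the last block, which $Z$ annihilates. Since $SS^\top\sigma=\sigma$ and $S^N\sigma=0$, we also have
$$\|S^\top\sigma\|_Z^2-\|\sigma\|_Z^2=\|\sigma\|_M^2 .$$
The left side of (5) therefore equals
$$\begin{aligned}&\big[\alpha\|\eta+G^\top\sigma\|^2-\|\eta\|^2-\theta\|G^\top\sigma\|^2\big]\\&\quad+\big[\rho^2\|D^\top\psi/\gamma+E^\top\sigma\|^2-\alpha\|\psi\|^2-\theta\|E^\top\sigma\|^2\big]-\frac{\theta c}N\|\sigma\|^2 .\end{aligned}$$
By (13) and the triangle inequality, this is negative for $(\psi,\sigma,\eta)\ne0$. Thus $\mu(A_\Pi,B)\ge\rho>\kappa$.

3\) Define $r\in(0,1)$ by $r^{2(N+1)}=1/2$, and fix $d>12c_r/\nu$. Suppose that a controller (8) stabilizes $(A_\circ+L(2\Pi+F)H,B)$ for all $\Pi$ and all $\|F\|\le1$.

Connect this controller to (10) and put $v=z+\omega$, with $\omega$ an external input. Denote the resulting system from $\omega$ to $z$ by $(\mathcal A,\mathcal L,\mathcal H)$. The choice $\Pi=0$, $F=I$ shows that $\mathcal A$ is Schur stable. In the delay variable $\lambda$, the transfer function is
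$$T(\lambda)=\lambda\mathcal H(I-\lambda\mathcal A)^{-1}\mathcal L .$$
For $\Pi$ and $C$ as in Lemma 3, the feedback $\omega=(\Pi+C)z$ gives $v=(2\Pi+F)z$, where $F=I-\Pi+C$ has norm at most $1$. Hence $\mathcal A+\mathcal L(\Pi+C)\mathcal H$ is Schur stable, and
$$\det\big(I-(\Pi+C)T(\lambda)\big)=\frac{\det\big(I-\lambda(\mathcal A+\mathcal L(\Pi+C)\mathcal H)\big)}{\det(I-\lambda\mathcal A)}\ne0\qquad(|\lambda|<1).$$
So Lemma 3 applies to $T$.

Next we derive an identity that holds for every controller. Start the closed loop from the zero state at time $1$. Write the equation for $y_j^+$ in (10) at time $j$, and sum over $j$. Since $y_0(1)=s_1(1)=0$,
$$y_N(N+1)=b\sum_{j=1}^Nw_j\big(v_j(j)-\gamma s_j(j)\big).$$
Substituting $v=z+\omega$ and using $b(\gamma-1)=1/\delta$ gives
$$\sum_{j=1}^Nw_jz_j(j)+\delta z_0(N+1)=\frac1{\gamma-1}\sum_{j=1}^Nw_j\omega_j(j).\tag{14}$$

For a unit vector $a\in\mathbb R^d$, take the input whose only nonzero blocks are
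$$\omega_j(j)=r^{-2j}w_ja\quad(1\le j\le N),\qquad\omega_0(N+1)=r^{-2(N+1)}\delta a .$$
Write $\sum_t\omega(t)\lambda^t=V(\lambda)a$, where the polynomial matrix $V$ does not depend on $a$. Put $\beta=\sum_jw_j^2r^{-2j}\in[1,2]$. On the circle $|\lambda|=r$,
$$V^*V=(\beta+2\delta^2)I_d=(\beta+\nu/2)I_d\preceq3I_d .\tag{15}$$
Let $\langle\cdot\rangle$ denote the mean over this circle. By Parseval's identity and (14),
$$\langle a^\top V^*TVa\rangle=\sum_tr^{2t}\omega(t)^\top z(t)=\frac\beta{\gamma-1}.$$
With $\Phi=2T-I$, it follows that
$$\langle a^\top V^*\Phi Va\rangle=\frac{2\beta}{\gamma-1}-\beta-\frac\nu2=\nu\beta-\frac\nu2\ge\frac\nu2 .$$
Summing over an orthonormal basis of $\mathbb R^d$ gives $\langle\operatorname{Re}\operatorname{tr}V^*\Phi V\rangle\ge d\nu/2$. On the other hand, Lemma 3 and (15) give $\operatorname{Re}\operatorname{tr}V^*\Phi V\le6c_r$ at every point of the circle. This contradicts $d>12c_r/\nu$. ∎

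**Remark 2** *(Scope of the lower bound).* The destabilizing function $Fz$ may differ from the function $f_\Pi$ that generated the data. Absolute stability covers both. They can also be joined into one admissible time-varying function that changes when the experiment ends.

The dimensions in the construction grow very quickly as $\kappa\to3$, and we have not optimized them. The theorem does not cover nonlinear controllers that keep adapting online, which are known to be more powerful for families of linear plants [19]. ∎

**Remark 3** *(A scalar nonlinearity without a certificate).* Let $p=q=1$, and require only an absolutely stabilizing static gain. The critical margin then lies in $[2,\sqrt5]$. The upper bound follows from Theorem 1. For the lower bound, the plants $x^+=u+(\pm x+v)/2$, $z=x$, have margin $2$ and are indistinguishable under $f(z)=\mp z$. A common gain would have to satisfy both $|K+1|<1$ and $|K-1|<1$. We do not know the exact value. ∎

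## V. Conclusions

With noiseless data, known channels and state resets, the samples of the nonlinearity in [1] can be replaced by prior knowledge of a larger margin. For quadratic certificates the critical factor is $\sqrt5$ when the nonlinearity has a scalar argument. For scalar-valued nonlinearities it increases with the number of arguments to $\sqrt{5+2\sqrt2}\approx2.80$. Over all dimensions it is $3$, and LTI dynamic controllers do not lower this value. The exact price for $p,q\ge2$, the constant in Remark 3, and the corresponding constants for noisy or single-trajectory experiments remain open.
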